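# Implicit Repulsion in the Projected Subgradient Method: Recovering Subspaces of Unknown Codimension from a Shared Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual Principal Component Pursuit (DPCP) can recover a subspace of unknown codimension $c$ from several runs of a projected subgradient method that are never orthogonalized. The existing explanation is that the runs remember their random initializations. We ask what happens when all runs read the same data stream, so that common noise can erase this memory. We prove that for every $c\ge3$, every outlier fraction in $(0,1)$ and every step size $k^{-a}$ with $0<a<1$, the runs span the null space, with a $c$-th singular value bounded away from zero in probability. For $a\le 1/2$ we also find the limiting law of the angle between two runs. In that regime $c=2$ is an exception, and the runs collapse to rank one. Nonsmoothness is essential: with any smooth loss of positive curvature, however close to the $\ell_1$ loss, they collapse for all $2\le c\le5$.

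## 1 Introduction

In robust subspace recovery (RSR), one observes inliers from a $d$-dimensional subspace $\mathcal S\subset\mathbb R^D$ mixed with outliers, and wants to find $\mathcal S$. DPCP (Tsakiris & Vidal, 2018; Zhu et al., 2018) finds a normal vector of $\mathcal S$ by minimizing $\|\tilde X^\top b\|_1$ over the unit sphere, where $\tilde X$ is the data matrix.

**DPCP for unknown codimension.** Giampouras, Haeffele & Vidal (2022) run the projected subgradient method (PSGM) from $c'\ge c=D-d$ random points and read $c$ off the rank of the output. For the population objective, each run converges to the normalized projection of its starting point onto $\mathcal S_\perp$. For finite data, their analysis treats the output as a small perturbation of that projection. In both cases the runs inherit their diversity from the initialization.

**DPCP on a stream.** The natural way to minimize the population objective is to apply the same algorithm to a fresh batch at each iteration. Inside $\mathcal S_\perp$ the objective is flat, so the runs perform random walks driven by the same outliers. With a step size such as $1/\sqrt k$ these walks never stop, and common noise is known to synchronize many systems. We therefore ask: *do runs that share a stream still span $\mathcal S_\perp$?* Giving each run its own stream avoids the question, but uses $c'$ times as many samples per iteration.

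**Contributions.**

1. For $c\ge3$ the answer is yes, even with $c'=c$ (Theorem 8). This gives a one-pass method that stores a $D\times c'$ matrix, never orthogonalizes, and consistently estimates both $c$ and $\mathcal S_\perp$.
2. For $a\le1/2$, the angle between two runs has an explicit limit law depending only on $c$. For $c=2$ this law degenerates and the runs collapse (Theorem 5).
3. For smooth losses, an explicit quantity separates collapse from spanning (Theorem 9).

For $a\le 1/2$ the results are as follows.

| loss | $c=2$ | $c=3,4,5$ | $c\ge6$ |
|---|---|---|---|
| $\ell_1$ | collapse | span | span |
| slightly smoothed $\ell_1$ | collapse | collapse | span |
| quadratic | collapse | collapse | collapse |

## 2 Related work

**Robust Subspace Recovery.** Stochastic RSR methods (Goes et al., 2014; Li et al., 2021; Maunu et al., 2022) take the dimension as an input. So does the globally convergent batch method of Lerman et al. (2025). Tyler's estimator does not, but it revisits the data and needs an inlier fraction of at least $d/D$ (Lerman & Zhang, 2026). We know of no earlier guarantee for unorthogonalized runs on a shared stream.

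**Synchronization in smooth flows.** For smooth isotropic Brownian flows, synchronization is governed by the top Lyapunov exponent (Le Jan, 1985; Baxendale & Harris, 1986; Raimond, 1999; Cranston et al., 2016). Recent examples on the sphere are due to Engel & Shalova (2026) and Agazzi et al. (2026). The threshold in Theorem 9 is the one this theory predicts. We prove it for the discrete algorithm with inliers, and pass from distinct runs to full rank.

**Relation to rough flows.** The $\ell_1$ loss produces a non-Lipschitz isotropic field of the kind classified by Gawędzki & Vergassola (2000) and Le Jan & Raimond (2002, 2004). These are the closest works, and their phase diagram predicts Theorem 5.

They do not decide Theorem 8, because the limiting martingale problem has both collapsed and non-collapsed solutions. For $c=3$, particles even collide, and they may reflect, stick or merge according to how the field is regularized (E & Vanden-Eijnden, 2000; Gawędzki & Horvai, 2004). Our main technical result is that the subgradient step selects the non-sticking behavior, over an infinite time horizon. Discrete approximations of coalescing flows on the line were studied by Nishchenko (2011).

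## 3 Dual Principal Component Pursuit and the streaming subgradient method

Let $d\ge1$ and $c\ge2$. The samples are independent. With probability $p\in(0,1)$, a sample is an outlier $o$, uniform on $\mathbb S^{D-1}$. Otherwise it is an inlier $x$, drawn from any fixed law on $\mathcal S\cap\mathbb S^{D-1}$ whose support spans $\mathcal S$. This includes the continuous model of Giampouras et al. (2022).

**Algorithm 1 (streaming DPCP-PSGM).** Draw the columns of $B^0=[b_1^0,\dots,b^0_{c'}]$ independently and uniformly from $\mathbb S^{D-1}$. At iteration $k$, read $m$ new samples $z_1,\dots,z_m$ and update every column by
$$
b^+=\frac{b-\mu_k g(b)}{|b-\mu_k g(b)|},\qquad g(b)=\frac1m\sum_{j=1}^m\psi(z_j^\top b)\,z_j .
$$

Throughout, $m\ge1$ and $c'\ge c$ are fixed, and $\mu_k=\mu_0(k+1)^{-a}$ with $0<\mu_0<1/2$ and $0<a<1$. The *$\ell_1$ loss* has $\psi=\operatorname{sgn}$. A *smooth loss* has $\psi\in C^2[-1,1]$ odd, with $0<\psi'\le1$.

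**Notation.** Write a column as $b=s+\rho n$, with $s\in\mathcal S$, $\rho\ge0$ and $n$ a unit vector in $\mathcal S_\perp$. Set
$$\eta_k=\max_i|s_i^k|,\qquad N^k=[n_1^k,\dots,n_{c'}^k]\in\mathcal M:=(\mathcal S_\perp\cap\mathbb S^{D-1})^{c'}.$$
For two columns $b,b'$, let $\theta\in[0,\pi]$ be the angle between $n$ and $n'$, and put $r=\sin\theta$ and $W=n-n'$. The update is odd in $b$, so any statement about $\theta=0$ also applies to $\theta=\pi$.

We write $P_\perp$ for the projector onto $\mathcal S_\perp$, and $c_D=\mathbb E|o_1|$. The symbols $\mathbb E_k,\mathbb P_k$ condition on the past at iteration $k$. A superscript $+$ denotes the next iterate, and we often drop the index $k$. Positive constants $C,\kappa$ may depend on all fixed parameters and may change from line to line.

**Lemma 1.** *Almost surely, $\rho>0$ and $r>0$ for all columns at all iterations, and $\eta_k\to0$. For the $\ell_1$ loss, almost surely $\eta_k\le\mu_k\log^2k$ for all large $k$, and whenever $|s|\le1/2$,*
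$$
\mathbb E_k|s^+|^2\le|s|^2-\kappa\mu|s|+C\mu^2. \tag{1}
$$

For a large $k_0$, let $\tau$ be the first $k\ge k_0$ at which $\eta_k$ exceeds $\mu_k\log^2k$. For a smooth loss we use a small constant as the threshold instead. Then $\mathbb P(\tau<\infty)\to0$ as $k_0\to\infty$. All one-step estimates below are for $k_0\le k<\tau$.

## 4 Streaming DPCP in subspaces of unknown codimension

### 4.1 The iterates in the continuous limit

An outlier moves $N$ along the vector field
$$V_o(N)=\big(\psi(o^\top n_i)(P_\perp-n_in_i^\top)o\big)_{i\le c'}.$$
For $f\in C^2(\mathcal M)$, define
$$
\mathcal Lf=\tfrac12\mathbb E\operatorname{Hess}f[V_o,V_o],\qquad \Gamma f=\mathbb E\,(df[V_o])^2 .
$$
Both are continuous functions on $\mathcal M$. Put $\bar\mu_k^2=p\mu_k^2/m$.

**Lemma 2.** *For $f\in C^2(\mathcal M)$, uniformly as $\mu,\eta\to0$,*
$$\mathbb E_kf(N^+)-f(N)=\bar\mu^2\big(\mathcal Lf(N)+o(1)\big).$$
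*For the $\ell_1$ loss and $0<\theta<\pi$, we have $\mathcal L\phi(\theta)=D^{-1}\big(A\phi''+(c-2)Q\phi'\big)$, where*
$$
A(\theta)=1-\Big(1-\frac{2\theta}\pi\Big)\cos\theta+\frac2\pi\sin\theta,\qquad Q(\theta)=\frac{\cos\theta-1+2\theta/\pi}{\sin\theta}.
$$

A linear update preserves linear dependence among the columns. The next lemma shows that a nonlinear update disturbs it, unless two columns are parallel. Minors are taken in a fixed orthonormal basis of $\mathcal S_\perp$.

**Lemma 3.** *Let $\psi$ be nonlinear. If $N\in\mathcal M$ has rank less than $c$ and no two parallel columns, then some minor $f$ has $f(N)=0$ and $\Gamma f(N)>0$.*

Suppose $a\le1/2$, so that $t_k=\sum_{j<k}\bar\mu_j^2\to\infty$. Place $N^j$ at time $t_j-t_k$ and interpolate linearly. A *limit process* $(N(t))_{t\le0}$ is a limit in law of these paths, uniformly on compact intervals, along a sequence $k\to\infty$.

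**Lemma 4.** *Every sequence $k\to\infty$ has a subsequence with a limit process. For any limit process and any $f\in C^2(\mathcal M)$, the process $f(N(t))-\int^t\mathcal Lf(N(u))\,du$ is a martingale. If $\psi$ is nonlinear, then almost surely $N(0)$ has rank $c$ or has two parallel columns.*

The problem is thus reduced to pairs of runs. In codimension two, the continuous limit settles it.

**Theorem 5.** *For the $\ell_1$ loss with $c=2$ and $a\le1/2$, we have $\sigma_2(B^k)\to0$ in probability, whatever the number of runs.*

### 4.2 The iterates at the scale of one step

Paths whose columns are all equal solve the martingale problem of Lemma 4 for every $c$. To exclude them we must look at angles of order $\mu$ and below.

Two effects appear there. An outlier whose hyperplane separates the two runs sends them in opposite directions, and for $c\ge3$ this has a sideways component. An outlier that does not separate them shortens both vectors, so that normalization widens their angle. The next two lemmas quantify these effects.

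**Lemma 6.** *For the $\ell_1$ loss and $c\ge3$,*
$$
\mathbb E_k|W^+|\ge(1-C\mu^2)|W|+\kappa\mu^2\frac{|W|}{|W|+\mu},\qquad
\mathbb E_k|W^+|^2\le|W|^2+C\mu^2(|W|+\eta).
$$

**Lemma 7.** *Take the $\ell_1$ loss, $c\ge3$ and $\mu^{1/2}\le\delta\le1$. Put $h=\delta\mu$ and $I=\mathbf 1\{r\le h/4\}$. Then*
$$
\log_+\frac h{r^+}\le\log_+\frac hr-I\,(\mu G+\Lambda)+J+\mu^{4/3},
$$
*where $0\le G\le1$, $\mathbb E_kG=pc_D$, $\mathbb E_k\Lambda\ge0$ and $J\ge0$. Moreover, for $t\ge0$ and with $C$ independent of $\delta$,*
$$
\mathbb P_k(|\Lambda|>t)\le Ce^{-t},\qquad \mathbb P_k(J>t)\le C\delta(\mu+\eta)e^{-t}.
$$

We can now state the main result.

**Theorem 8.** *For the $\ell_1$ loss, $c\ge3$ and any $a\in(0,1)$,*
$$
\lim_{\varepsilon\to0}\ \limsup_{k\to\infty}\ \mathbb P\big(\sigma_c(B^k)\le\varepsilon\big)=0. \tag{2}
$$

*(i) If $a\le1/2$, the angle between any two columns converges in law to the density*
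$$
w_c(\theta)\propto\frac1{A(\theta)}\exp\Big((c-2)\int_{\pi/2}^\theta\frac{Q(u)}{A(u)}\,du\Big),\qquad 0<\theta<\pi .
$$

*(ii) If $a>1/2$, then $B^k$ converges almost surely to a matrix whose columns span $\mathcal S_\perp$.*

**Remark (estimation).** We have $\sigma_{c+1}(B^k)\le\sqrt{c'}\eta_k$. By Lemma 1 and (2), the number of singular values of $B^k$ above $\sqrt{\mu_k}$ equals $c$ with probability tending to one. The sine of the largest angle between $\mathcal S_\perp$ and the span of the top $c$ left singular vectors is at most $\sqrt{c'}\eta_k/\sigma_c(B^k)=O_{\mathbb P}(k^{-a}\log^2k)$.

**Remark (the cost of sharing).** The law $w_c$ does not depend on $D$, $p$, $m$ or the inliers. Near zero, $w_c\asymp\theta^{(c-4)/2}$, compared with $\theta^{c-2}$ for independent uniform normals. Since $Q'(\pi/2)=2/\pi-1$ and $A(\pi/2)=1+2/\pi$, Laplace's method gives
$$\int\cos^2\theta\,w_c(\theta)\,d\theta\sim\frac{\pi+2}{\pi-2}\cdot\frac1c\qquad(c\to\infty).$$
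So for large $c$, sharing the stream multiplies the mean squared correlation of two runs by only about $4.5$.

## 5 Smooth losses

For a smooth loss, define
$$
\beta_0=\mathbb E[\psi(o_1)^2o_2^2],\qquad\beta_1=\mathbb E[\psi'(o_1)^2o_2^2o_3^2],\qquad\lambda=(c-5)\beta_1-(c-1)\beta_0 .
$$

**Theorem 9.** *Let the loss be smooth and $a\le1/2$. If $\lambda<0$, then $\sigma_2(B^k)\to0$ almost surely. If $\lambda>0$, then (2) holds.*

Every smooth loss has $\lambda<0$ for $2\le c\le5$. The quadratic loss has $\beta_0=\beta_1$, so $\lambda<0$ for all $c$. The pseudo-Huber loss, $\psi(t)=\epsilon t/\sqrt{t^2+\epsilon^2}$, has $\beta_0\asymp\epsilon^2$ and $\beta_1\asymp\epsilon$. For small $\epsilon$ it therefore spans exactly when $c\ge6$.

## 6 Conclusions

Unorthogonalized runs of PSGM do not need to remember their initializations. For $c\ge3$, the subgradient step itself keeps them apart. In codimensions three to five, any fixed smoothing destroys this effect.

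The results are asymptotic in $k$ and assume noiseless inliers and isotropic outliers. We give no rate in Theorem 5. We also leave open the case $c=2$ with $a>1/2$, and the borderline case $\lambda=0$.

## A Appendix

### A.1 Proof of Lemma 1

Fix a batch. Off finitely many hyperplanes, the update is a local diffeomorphism of the sphere, because $\mu(|g|+\|Dg\|)<1$. Given the stream, the columns are therefore independent and have densities. This gives $\rho>0$ and $r>0$.

We have $(\rho^+)^2=|P_\perp(b-\mu g)|^2/|b-\mu g|^2$. The mean outlier contribution to $g$ is parallel to $b$, so it cancels at first order:
$$
\mathbb E_k(\rho^+)^2-\rho^2=2\mu(1-p)\rho^2\,\mathbb E[\psi(x^\top s)x^\top s]+\mu^2\big(\mathbb E_k|P_\perp g|^2+O(\rho+\mu)\big). \tag{3}
$$
The first expectation on the right is continuous in $s$ and positive for $s\ne0$. For the $\ell_1$ loss it is at least $\kappa|s|$, which proves (1). Batches with exactly one outlier show that $\mathbb E_k|P_\perp g|^2\ge\kappa$.

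*Returns to $\mathcal S_\perp$.* Fix $\varepsilon<1/6$. On $\{|s|^2\ge\varepsilon\}$ and for large $k$, the right side of (3) is at least $\kappa\mu(\rho^2+\mu)$, with $\kappa$ depending on $\varepsilon$. Let $Z=\rho^2+K\mu_k$ with $K\ge1$. We have $|(\rho^+)^2-\rho^2|\le C\mu(\rho+\mu)$ and $\mu_k-\mu_{k+1}=o(\mu_k^2)$. Since $\log(1+t)\ge t-t^2$ for small $t$, for large $k$ we get
$$
\mathbb E_k\log\frac{Z^+}Z\ge\Big(\frac\kappa2-\frac CK\Big)\frac{\mu(\rho^2+\mu)}Z .
$$
For large $K$ this is at least a constant times $\mu$. As $\log Z$ is bounded above and $\sum\mu_k=\infty$, we have $|s|^2<\varepsilon$ infinitely often.

*Excursions.* While $\varepsilon\le|s|^2\le3\varepsilon$, the process $|s_j|^2$ has increments $O(\mu_j)$ and drift at most $-\kappa\mu_j$. So for a small $\gamma>0$, the process $\exp(\gamma|s_j|^2/\mu_k)$, $j\ge k$, is a supermartingale there. An excursion above $\varepsilon$ starting at time $k$ thus exceeds $3\varepsilon$ with probability at most $e^{-\gamma\varepsilon/\mu_k}$. By Borel–Cantelli, $s\to0$.

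For the $\ell_1$ loss, let $X_k=|s_k|/\mu_k$, which has bounded increments. By (1), concavity of the square root and $\mu_{k+1}^{-1}-\mu_k^{-1}\to0$, its drift is at most $-\kappa$ on $\{X\ge K,\ |s|\le1/2\}$ for large $K$ and $k$. Hence it returns below $K$ infinitely often. An excursion starting at time $k$ reaches $\log^2k$ before leaving this set with probability at most $Ce^{-\gamma\log^2k}$, which is summable. ∎

### A.2 Proof of Lemma 2

Put $\alpha=\mu/\rho$ and $\zeta=P_\perp g(b)=\zeta_1n+\zeta_T$, with $\zeta_T\in T:=\mathcal S_\perp\cap n^\perp$. Only outliers contribute to $\zeta$, and
$$
n^+=\frac{n-\alpha\zeta}{|n-\alpha\zeta|}=\frac{n-\omega}{|n-\omega|},\qquad\omega=\frac{\alpha\zeta_T}{1-\alpha\zeta_1}.
$$
Orthogonal maps of $T$, extended by the identity, fix $b$ and preserve the law of the batch. Hence, **given $\zeta_1$, the law of $\zeta_T$ is orthogonally invariant in $T$**. In particular $\mathbb E_k\omega=0$, and
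$$
\mathbb E_kn^+=(1-\nu)n,\qquad 0\le\nu=\tfrac12\mathbb E_k|\omega|^2+O(\mu^4). \tag{4}
$$

Since $n^+=\exp_n(-\omega)+O(\mu^3)$, the drift of $f$ is $\frac12\mathbb E_k\operatorname{Hess}f[(\omega_i),(\omega_i)]+o(\mu^2)$. The map $b\mapsto\psi(o^\top b)$ is uniformly continuous into $L^2$. Therefore $(\omega_i)_i=\frac\mu m\sum_oV_o(N)+o(\mu)$ in $L^2$, where the sum is over the outliers in the batch. Its terms are independent and centered, which proves the first claim.

For the second, let $e,e'$ be the unit tangents at $n,n'$ of the geodesic from $n$ to $n'$. Let $V,V'$ be tangent vectors at these points, with components $\hat V,\hat V'$ orthogonal to $\operatorname{span}(n,n')$. Differentiating $\cos\theta=n^\top n'$ twice gives
$$
d\theta=e'^\top V'-e^\top V,\qquad\operatorname{Hess}\theta=\frac{\cos\theta\,(|\hat V|^2+|\hat V'|^2)-2\hat V^\top\hat V'}{\sin\theta}. \tag{5}
$$
Take $\psi=\operatorname{sgn}$. Each tangent coordinate of $V_o$ has variance $1/D$. The two signs depend only on the polar angle of $o$ in $\operatorname{span}(n,n')$, and they differ with probability $\theta/\pi$. Thus $\mathbb E\hat V^\top\hat V'=(c-2)(1-2\theta/\pi)/D$, and
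$$
\mathbb E[(e^\top V)(e'^\top V')]=\frac2D\Big(\frac{\cos\theta}2-\frac2\pi\int_0^\theta\cos t\,\cos(t-\theta)\,dt\Big)=\frac{1-A(\theta)}D .
$$
Substituting into (5) gives the formula. ∎

### A.3 Proofs of Lemmas 3 and 4

*Lemma 3.* Take a minimal dependent set of columns, say $\sum_{i\le\ell}a_in_i=0$ with all $a_i\ne0$. Then $3\le\ell\le c$. Choose $\ell$ rows so that the resulting square submatrix has rank $\ell-1$, and let $f$ be its determinant. Its adjugate is $(a_i)_i\,u^\top$ for some $u\ne0$. Extended by zeros, $u$ is orthogonal to $n_1,\dots,n_\ell$. Hence
$$
df[V_o]=(u^\top o)\sum_{i\le\ell}a_i\,\psi(o^\top n_i).
$$
Since $d\ge1$, the vector $P_\perp o$ has a positive density on the open unit ball of $\mathcal S_\perp$. If $\Gamma f(N)=0$, the sum therefore vanishes almost everywhere on that ball.

Let $y_1,\dots,y_{\ell-1}$ be dual to $n_1,\dots,n_{\ell-1}$, and apply $\partial_{y_1}\partial_{y_2}$ in the sense of distributions. This kills the first $\ell-1$ terms. As $y_i^\top n_\ell=-a_i/a_\ell\neq0$, we obtain $\psi''=0$ on $(-1,1)$, a contradiction. ∎

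*Lemma 4.* Before $\tau$, the increments of $N^j$ are $O(\mu_j)$, and by (4) their conditional means are $O(\mu_j^2)$. Burkholder's inequality bounds the fourth moment of an increment of the stopped path over a time $h\le1$ by $Ch^2$. On a fixed window, take $k_0$ to be its first index, so that $\mathbb P(\tau<\infty)\to0$. Kolmogorov's criterion gives tightness, and Lemma 2 gives the martingale property.

For the last claim we freeze coefficients, as in Fournier & Printems (2010). For a minor $f$, the process $f(N(t))$ has bounded drift and quadratic variation $\int\Gamma f\,dt$. On an extended probability space there is thus a Brownian motion $\mathcal B$ such that, in $L^2$ as $h\to0$,
$$
f(N(0))=f(N(-h))+\sqrt{\Gamma f(N(-h))}\,(\mathcal B_0-\mathcal B_{-h})+o(\sqrt h).
$$
Condition on the past at time $-h$. If $\Gamma f(N(-h))>\varepsilon$, the sum of the first two terms lies in $[-\delta\sqrt h,\delta\sqrt h]$ with probability at most $\delta/\sqrt\varepsilon$. Letting $h$, then $\delta$, then $\varepsilon$ tend to zero gives
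$$\mathbb P\big(f(N(0))=0,\ \Gamma f(N(0))>0\big)=0.$$
There are finitely many minors, so Lemma 3 finishes the proof. ∎

### A.4 Proof of Theorem 5

For $c=2$, the signed angle $\theta\in\mathbb R/2\pi\mathbb Z$ is smooth on $\mathcal M$, and $\mathcal L\phi=D^{-1}A(|\theta|)\phi''$ everywhere. Take $\phi_\varepsilon=(\sin^2\theta+\varepsilon^2)^{1/2}$, so that
$$\phi_\varepsilon''=\frac{\varepsilon^2\cos^2\theta}{\phi_\varepsilon^3}-\frac{\sin^2\theta}{\phi_\varepsilon}.$$
We have $\frac2\pi|\sin\theta|\le A\le C|\sin\theta|$. Hence $A\phi_\varepsilon''$ is uniformly bounded and tends pointwise to $-A|\sin\theta|$.

For any limit process, $y(t)=\mathbb E|\sin\theta(t)|$ therefore satisfies $y'\le-\frac2{\pi D}y^2$ on $(-\infty,0]$. This forces $y(0)=0$. So $r_k\to0$ in probability for every pair of columns. Together with $\eta_k\to0$, this proves the theorem. ∎

### A.5 Proofs of Lemmas 6 and 7

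Primed quantities refer to $b'$. Put $v=n-\alpha\zeta$ and $v'=n'-\alpha'\zeta'$. Say that $o$ *separates* if $o^\top b$ and $o^\top b'$ have opposite signs. Let $\mathcal E$ be the event that some outlier in the batch separates. Off $\mathcal E$ we have $\zeta'=\zeta$. Since $c\ge3$, there is a unit vector $u\in\mathcal S_\perp$ orthogonal to $n$ and $n'$, and hence to $b$ and $b'$.

*Lemma 6.* Let $e=W/|W|$. As $e^\top n=-e^\top n'=|W|/2$, equation (4) gives
$$
\mathbb E_k\,e^\top W^+=\big(1-\tfrac{\nu+\nu'}2\big)|W|. \tag{6}
$$
Since $u\perp e$,
$$|W^+|-e^\top W^+\ge\frac{(u^\top W^+)^2}{2|W^+|},\qquad |W^+|\le|W|+C\mu.$$
If the batch has exactly one outlier $o$ and it separates, then $\zeta'=-\zeta$ and $|u^\top W^+|\ge\mu|u^\top o|/m$. Moreover,
$$
\mathbb E\big[(u^\top o)^2\mathbf 1\{o\text{ separates}\}\big]=\frac{\angle(b,b')}{\pi D}\ge\kappa|W|.
$$
This proves the first inequality.

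By (6), $\mathbb E_k|W^+|^2\le|W|^2+\mathbb E_k|W^+-W|^2$. Off $\mathcal E$ we have $|W^+-W|\le C\mu(|W|+\eta)$. On $\mathcal E$ we have $|W^+-W|\le C\mu$, and $\mathbb P_k(\mathcal E)\le C(|W|+\eta)$. This proves the second. ∎

*Lemma 7.* Changing the sign of $b'$ if necessary, write $n'=qn+re$ with $q\ge0$ and a unit vector $e\in T$. Let $\tilde v=n'-\alpha'\zeta$, which is the update that $n'$ would receive with the signs of $b$. Let $\tilde r=|v\wedge\tilde v|/(|v||\tilde v|)$. Since $r^+=\tilde r$ off $\mathcal E$,
$$
\log_+(h/r^+)\le\log_+(h/\tilde r)+J,\qquad J:=\mathbf 1_{\mathcal E}\log_+(h/r^+).
$$

**Step 1: equal signs.** Contracting the wedge product with $n$ gives
$$
|v\wedge\tilde v|\ge|(n^\top v)\tilde v-(n^\top\tilde v)v|=r(1-\alpha\zeta_1)\,|e+y|,\qquad y=\frac{(\alpha q-\alpha')\zeta_T}{r(1-\alpha\zeta_1)} .
$$
Both $\log(1-\alpha\zeta_1)$ and $\log|v|$ equal $-\alpha\zeta_1+O(\mu^2)$. Also $\log|\tilde v|=-\alpha'\zeta^\top n'+O(\mu^2)$.

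Let $G=\frac1m\sum_o|o^\top b|$, so that $\mathbb E_kG=pc_D$. Then $\zeta^\top n'\ge G-|n'-b|\ge G-C(r+\eta)$. Hence
$$
\log\tilde r\ge\log r+\mu G+\log|e+y|-C\mu(r+\eta+\mu),\qquad|y|\le C\mu\Big(r+\frac{\eta^2}r\Big). \tag{7}
$$
Set $\Lambda=\log\min(|e+y|,3)$, and note that $\eta^2/\delta\le\mu^{3/2}\log^4k$. For large $k$ there are three cases.

- If $r\ge2h$, then $|y|=o(1)$, and (7) gives $\tilde r\ge h$.
- If $h/4<r<2h$, then $|y|\le C(\mu^2+\eta^2/\delta)$, and (7) gives $\log\tilde r\ge\log r-\mu^{4/3}$.
- If $r\le h/4$, then $\log(h/\tilde r)\le\log(h/r)-\mu G-\Lambda+\mu^{4/3}$. The right side is at least $\log(4/3)-\mu>0$, so it also bounds $\log_+(h/\tilde r)$.

This proves the pathwise inequality.

**Step 2: the term $\Lambda$.** By A.2, the law of $y$ is orthogonally invariant in $T$, and $\dim T=c-1\ge2$. Condition on $|y|$. If $|y|\ge2$, then $\Lambda\ge0$. If $|y|\le2$, then $\Lambda=\log|e+y|$, whose spherical mean is nonnegative because $\log|\cdot|$ is subharmonic in dimension at least two. Finally, $\sin\angle(e,y)\le e^\Lambda\le3$ for $y\ne0$, which gives the tail bound.

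**Step 3: the term $J$.** If $J>0$, then $r^+<\mu$, so $r\le C\mu$. A separating outlier then satisfies
$$|o^\top n|\le|b-b'|+|b-n|\le C(\mu+\eta).$$
Fix its position in the batch, its two signs, and all other samples. We have $r^+\ge|\Psi|/4$, where
$$
\Psi=(n^\top v)(u^\top v')-(n^\top v')(u^\top v).
$$
The quantity $\Psi$ depends on $o$ only through $(o^\top n,o^\top u)$. It is affine in $o^\top u$, with slope of modulus $(\alpha'n^\top v+\alpha n^\top v')/m\ge\mu/m$.

So $J>t$ confines $(o^\top n,o^\top u)$ to a set of area at most $C(\mu+\eta)\delta e^{-t}$. This pair has a bounded density, because $D\ge4$. Summing over positions and signs completes the proof. ∎

### A.6 Proof of Theorem 8

We use Lemma 7 in two ways.

First, fix $\delta\in(0,1]$ and let $I_j=\mathbf 1\{r_j\le\delta\mu_j/4\}$. Multiply the inequality of the lemma by $\mu_j$ and sum, using that $\mu_j$ decreases. Bound $\sum\mu_j\eta_j$ by summing (1). For large $k<\tau$ and $k<l\le\infty$, we get
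$$
\mathbb E_k\sum_{k\le j<l\wedge\tau}\mu_j^2I_j\le C\mu_k\log\frac1{r_k}+C\delta\Big(\eta_k^2+\sum_{k\le j<l}\mu_j^2\Big), \tag{8}
$$
with $C$ independent of $\delta$. Since $|W|\ge r$, Lemma 6 gives
$$
\mathbb E_j|W^+|-|W|\ge\kappa\delta\mu^2(1-I_j)-C\mu^2|W|. \tag{9}
$$

Second, take $\delta=\mu_k^{1/2}$. Put $U_k=\log_+(\mu_k^{3/2}/r_k)$ and $I_k^*=\mathbf 1\{U_k\ge\log4\}$. Then
$$
U_{k+1}\le U_k+\Xi_k,\qquad\mathbb E_k\Xi_k\le-pc_D\mu I_k^*+o(\mu),\qquad\mathbb E_k\big[\Xi_k^2e^{\mu|\Xi_k|}\big]\le CI_k^*+o(1). \tag{10}
$$

**Part (i), Step 1: the angle is not exponentially small.** Let $Y_k=\exp(\gamma\mu_kU_k)-1$ with $\gamma>0$ small. By (10) and $e^t\le1+t+t^2e^{|t|}$,
$$\mathbb E_k(1+Y_{k+1})\le(1+Y_k)\big(1-\kappa\mu^2I_k^*+o(\mu^2)\big).$$
When $I_k^*=0$ we have $Y_k=O(\mu)$. So in all cases, $\mathbb E_kY_{k+1}\le(1-\kappa\mu^2/2)Y_k+o(\mu^2)$.

As $\sum\mu_k^2=\infty$, it follows that $\mathbb E_{k_0}[Y_k\mathbf 1\{k<\tau\}]\to0$. Hence $\mu_k\log(1/r_k)\to0$ in probability.

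**Step 2: limit processes spend no time at $W=0$.** Fix a window $[-L,0]$ with $L\ge1$. Let $\operatorname{Occ}(F)$ be the expected time in this window during which the limit process has $|W|\in F$.

Choose a smooth nondecreasing $\chi$ with $\chi(t)=t$ on $[0,2]$ and $\chi$ constant on $[3,\infty)$. Put $\phi=\varepsilon\chi(|W|/\varepsilon)$, so that $0\le\phi\le C\varepsilon$.

- On $\{|W|\le\varepsilon\}$ and for large $j$, the drift of $\phi$ is bounded below by (9).
- On $\{|W|>\varepsilon\}$, Lemma 2 bounds it below by $-\mu^2\big(C\mathbf 1\{|W|\le3\varepsilon\}+o(1)\big)$. Here $C$ is independent of $\varepsilon$, because $A\le C|W|$ and $Q$ is bounded.

Summing over the window bounds the time with $|W|\le\varepsilon$ and $I_j=0$. The time with $I_j=1$ is bounded by (8). The first term on the right of (8) tends to zero in probability by Step 1, and the left side is at most $CL$, so bounded convergence applies. Passing to the limit gives
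$$
\operatorname{Occ}(\{0\})\le\operatorname{Occ}([0,\varepsilon))\le C\delta L+\frac C\delta\big(\varepsilon L+\operatorname{Occ}([\varepsilon,3\varepsilon])\big).
$$
Let $\varepsilon\to0$ and then $\delta\to0$. Thus $\theta(t)$ spends no time at $0$, and by symmetry none at $\pi$.

**Step 3: the law of the angle.** Given $\phi\in C^2[0,\pi]$, cut off $\phi'$ smoothly within distance $\varepsilon$ of the endpoints. The resulting functions $\phi_\varepsilon(\theta)$ belong to $C^2(\mathcal M)$. Since $A\le C\sin\theta$, the functions $\mathcal L\phi_\varepsilon$ are uniformly bounded, and they converge on $(0,\pi)$. By Step 2 the martingale property extends to $\phi$. So $\theta(t)$ is a weak solution of
$$
d\theta=\frac{c-2}DQ(\theta)\,dt+\sqrt{2A(\theta)/D}\;d\mathcal B_t. \tag{11}
$$

The drift is Lipschitz and the diffusion coefficient is $\frac12$-Hölder. By the Yamada–Watanabe theorem (Revuz & Yor, 1999, Chapter IX), such an equation has pathwise unique strong solutions, and the difference of two solutions with the same $\mathcal B$ has no local time at zero.

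On $(0,\pi/2]$ we have $\sin\theta-\theta\cos\theta\le1-\cos\theta$. Hence
$$
Q'=-\frac1{1+\cos\theta}+\frac2\pi\,\frac{\sin\theta-\theta\cos\theta}{\sin^2\theta}\le-\frac12\Big(1-\frac2\pi\Big).
$$
The same bound holds on $[\pi/2,\pi)$, since $Q(\pi-\theta)=-Q(\theta)$. By Tanaka's formula, two solutions with the same $\mathcal B$ contract exponentially in $L^1$. Therefore all $[0,\pi]$-valued solutions on $(-\infty,0]$ have the same law $w$ at time $0$.

Time shifts and the reflection $\theta\mapsto\pi-\theta$ preserve (11), so $w$ is stationary and symmetric. By Step 2 it has no mass at the endpoints. On $(0,\pi)$, stationarity says that $(Aw)'-(c-2)Qw$ is constant, and symmetry makes this constant zero. Hence $w=w_c$, which proves (i).

In particular, $N(0)$ almost surely has no parallel columns, so it has rank $c$ by Lemma 4. This holds for every subsequential limit of $B^k$, which gives (2).

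**Part (ii).** By (4) and $\sum\mu_k^2<\infty$, the sequence $N^k$ converges almost surely to some $N^\infty$, and so does $B^k$. We follow the strategy of Pemantle (1990). We bound the conditional probability of escape from below, and then apply Lévy's zero–one law. Let $T_k=\sum_{j\ge k}\mu_j^2\asymp k\mu_k^2$, so that $\mu_k\log^2k=o(T_k)$.

*Pairs.* By (10) and $\sum\mu_k=\infty$, almost surely on $\{\tau=\infty\}$ there are infinitely many $k$ with $U_k<\log4$. By Lévy's law, all large ones also satisfy $\mathbb P_k(\tau=\infty)\ge1/2$.

At such a time, $\mu_k\log(1/r_k)=o(T_k)$. For a small fixed $\delta$, the right side of (8) with $l=\infty$ is then at most $T_k/4$. Hence
$$\mathbb E_k\sum_{k\le j<\tau}\mu_j^2(1-I_j)\ge T_k/4.$$

Let $M^2=\sup_{j\ge k}\mathbb E_k|W_{j\wedge\tau}|^2$. Lemma 6 gives $M^2\le|W_k|^2+CT_k(M+T_k)$, so $M\le C(|W_k|+T_k)$. Summing (9) gives
$$\mathbb E_k|W_\tau|\ge|W_k|+\kappa T_k-CT_kM\ge\kappa'(|W_k|+T_k).$$
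By Cauchy–Schwarz, $\mathbb P_k(W_\tau\ne0)\ge\kappa''$ at all these times. Lévy's law now gives $W_\infty\ne0$ almost surely on $\{\tau=\infty\}$. Letting $k_0\to\infty$, we see that $N^\infty$ has no parallel columns.

*Minors.* Let $f$ be a minor and $\varepsilon>0$. Let $\tau'$ be the minimum of $\tau$ and the first $k\ge k_0$ with $\Gamma f(N^k)<\varepsilon$.

For $k<\tau'$, the difference $f(N^{\tau'})-f(N^k)$ is $O(T_k)$ plus a sum of martingale increments. These are $O(\mu_j)$, and by A.2 their conditional variances are at least $\kappa\varepsilon\mu_j^2$ for large $j<\tau'$. So if $k$ is large and $\mathbb P_k(\tau'=\infty)\ge1/2$, then
$$
\mathbb E_kf(N^{\tau'})^2\ge\kappa_\varepsilon\big(f(N^k)^2+T_k\big),\qquad\mathbb E_kf(N^{\tau'})^4\le C\big(f(N^k)^2+T_k\big)^2,
$$
the second by Burkholder's inequality. As before, $f(N^\infty)\ne0$ almost surely on $\{\tau'=\infty\}$.

Taking a countable union over $k_0$ and $\varepsilon$, we get $f(N^\infty)\ne0$ almost surely on $\{\Gamma f(N^\infty)>0\}$. By Lemma 3, $N^\infty$ has rank $c$. This proves (ii), and (2) follows. ∎

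### A.7 Proof of Theorem 9

Put $H=s-s'$, $\Delta^2=|W|^2+|H|^2$, $\xi=W^+-W$ and $e=W/|W|$. In the coordinates $(n,s)$, one step is the identity plus a map of $C^1$ norm $O(\mu)$. Hence $|\xi|+|H^+-H|\le C\mu\Delta$. We claim that, as $\mu,\eta,\Delta\to0$,
$$
\mathbb E_k\big[2W^\top\xi+|\xi|^2-2(e^\top\xi)^2\big]=\bar\mu^2\big(\lambda|W|^2+(c-3)\beta_1|H|^2+o(\Delta^2)\big). \tag{12}
$$

By (4) and (6), the first term contributes $-\bar\mu^2((c-1)\beta_0+o(1))|W|^2$. Linearizing the update gives $\xi=-\frac\mu m\sum_o\Phi_o+o(\mu\Delta)$, with independent centered terms
$$
\Phi_o=\psi'(o^\top n)\,o^\top(W+H)\,(P_\perp-nn^\top)o-\psi(o^\top n)\big((o^\top n)W+(o^\top W)n\big).
$$
Here $W$ may be replaced by its projection on $T$, at a cost $O(\Delta^2)$.

Invariance under rotations in the $(o_1,o_2)$-plane, applied to the function $\psi(o_1)^2o_1o_2$, gives
$$\mathbb E\big[\psi(o_1)^2o_1^2-2\psi(o_1)\psi'(o_1)o_1o_2^2\big]=\beta_0.$$
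Also $\mathbb E[\psi'(o_1)^2o_2^4]=3\beta_1$. The second moments of $\Phi_o$ are therefore:

- $(3\beta_1+\beta_0)|W|^2+\beta_1|H|^2$ along $e$;
- $\beta_1\Delta^2$ along each of the other $c-2$ directions of $T$;
- $\beta_0|W|^2$ along $n$.

Combining these proves (12).

**The case $\lambda>0$.** Then $c\ge6$ and $\psi$ is nonlinear. Let $R=|W|^2+\mu_k^{3/2}|H|^2$ and $Z=R^+/R-1$. Then
$$RZ=2W^\top\xi+|\xi|^2+O(\mu^{5/2}\Delta^2),\qquad |Z|\le C\mu\Delta/\sqrt R\le C\mu^{1/4}.$$
Expand $\log(1+Z)$ to second order, and use $|W|^2\le R$ and (12). This gives $\mathbb E_k\log(1+Z)\ge\kappa\mu^2\Delta^2/R$ whenever $\Delta$ is below a small constant $\varepsilon_0$. Since $Z^2\le C\mu^2\Delta^2/R$ and $\Delta^2\ge R$, for a small $\gamma>0$ we obtain
$$
\mathbb E_k(R^+)^{-\gamma}\le(1-\kappa\mu^2)R^{-\gamma}+C\mu^2 .
$$
This also holds for $\Delta>\varepsilon_0$ if the threshold defining $\tau$ is at most $\varepsilon_0/4$. Indeed, then $|W|\ge\varepsilon_0/2$ and the drift of $R^{-\gamma}$ is $O(\mu^2)$.

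Hence $\mathbb E_{k_0}[R_k^{-\gamma}\mathbf 1\{k<\tau\}]$ is bounded in $k$. As $R-|W|^2\to0$, no limit $N(0)$ has parallel columns. Lemma 4 gives (2).

**The case $\lambda<0$.** In the $C^1$ norm,
$$\mathbb E_ks^+=s-\mu(1-p)(\mathrm{Id}-ss^\top)\,\mathbb E[\psi(x^\top s)x]+O(\mu^2).$$
The matrix $\psi'(0)\,\mathbb E\,xx^\top$ is positive definite on $\mathcal S$, so
$$\mathbb E_k|H^+|^2\le(1-\kappa\mu)|H|^2+C\mu^2\Delta^2.$$
Now let $R=|W|^2+\varepsilon|H|^2$ and $Z=R^+/R-1=O_\varepsilon(\mu)$. For large $k$ there are two cases.

- If $|H|\ge\mu^{1/4}|W|$, the contraction of $H$ dominates, and $\mathbb E_kZ\le-\mu^2$.
- Otherwise $Z=2e^\top\xi/|W|+o(\mu)$, and (12) gives $\mathbb E_k\log(1+Z)\le\bar\mu^2(\lambda+C\varepsilon+o(1))$.

Choose $\varepsilon$ small, and then $y_0,\gamma>0$ small. Then $R^\gamma$ is a supermartingale as long as $R\le y_0$ and $k<\tau$.

It remains to show that $R$ comes close to zero. For $o$ near the bisector of $n$ and $n'$, the quantities $e'^\top V'$ and $e^\top V$ in (5) have opposite signs. Hence $\Gamma\theta>0$ on $(0,\pi)$. On any compact subinterval, $\mathcal Le^{K\theta}\ge1$ for large $K$. By Lemma 2 and $\sum\mu_k^2=\infty$, the angle leaves each such interval infinitely often. So $\liminf R_k=0$, where the sign of $b'$ is chosen to make $\theta\le\pi/2$.

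For $y'<y\le y_0$, start at the first $k\ge k_0$ with $R_k\le y'$. The maximal inequality for supermartingales gives
$$\mathbb P(\limsup R_k>y)\le(y'/y)^\gamma+\mathbb P(\tau<\infty).$$
Let $y'\to0$ and $k_0\to\infty$. Then $R_k\to0$ almost surely for every pair of columns, and so $\sigma_2(B^k)\to0$. ∎
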